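# Second Order Performance of Two Stage and Minimax Estimators for Additive Regression under Regressor Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of not knowing the other components in an additive regression with a fixed number of regressors. Let $\Lambda=\sum_k\rho_k^2/(1-\rho_k^2)$, where the $\rho_k$ are the nonlinear canonical correlations between one regressor and additive functions of the others. Suppose the regressors have a positive, twice continuously differentiable density on the unit cube. For twice continuously differentiable components, a two stage local linear estimator has a conditional mean average squared error (MASE) that exceeds the oracle's by $\sigma^2\Lambda/n+o_p(1/n)$. Our main result shows that the same constant governs all estimators, including those with data driven bandwidths, when the errors are normal with known variance and the components lie in Hölder or Sobolev balls of integer order $s\ge2$. Every oracle estimator can be converted into a feasible one at cost $\sigma^2\Lambda/n$, and every feasible estimator into an oracle one with the same gain, relative to the maximum risk over shrinking neighborhoods. Hence the conditional minimax MASE of a component is the oracle's plus $\sigma^2\Lambda/n$, while that of the sum of the components is the sum of the oracles' minimax risks. Both statements hold up to $O_p(1/(n\log n))$. We also allow the dependence among the regressors to grow at a limited rate with $n$.

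**Keywords and Phrases.** additive nonparametric regression; two stage estimation; oracle property; second order minimax risk; canonical correlation.

**JEL classifications.** C13; C14.

## 1 Introduction

Consider a response $Y$ and regressors $X=(X_1,\dots,X_d)\in[0,1]^d$ such that

$$E(Y|X)=\alpha+\sum_{j=1}^d m_j(X_j),\qquad V(Y|X)=\sigma^2. \tag{1}$$

Stone (1985) showed that components with $s$ derivatives can be estimated from $n$ observations with squared error of order $n^{-2s/(2s+1)}$, whatever the fixed value of $d$. The natural benchmark for an estimator of $m_1$ is therefore an *oracle* who knows $m_2,\dots,m_d$.

Linton (1997) and Kim, Linton and Hengartner (1999) reached this benchmark with two stage estimators. Martins-Filho and Yang (2004) studied two such estimators for $d=2$ with bandwidths of the same order $h$ in both stages. Their Theorems 2 and 3 give the oracle's conditional variance up to $o_p((nh)^{-1})$, and a conditional bias with three additional terms of order $h^2$. In their simulations the errors of these estimators grow with the correlation between the regressors, which does not enter the variance formula.

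Much more is known to first order. Oracle bias and variance are attained by smooth backfitting (Mammen, Linton and Nielsen, 1999) and by kernel smoothing after a series fit (Horowitz and Mammen, 2004; Wang and Yang, 2007). Mammen and Park (2005) treat data driven bandwidths. Horowitz, Klemelä and Mammen (2006) transfer a broad class of smoothers to model (1) and show that the asymptotic minimax constants are the oracle's. Gregory, Mammen and Wahl (2021) extend this to sparse models. These results show that the difference between the two minimax risks is $o(n^{-2s/(2s+1)})$, but they do not determine it.

The closest result that we know on the remainder is due to Wahl (2014, Corollary 2). He bounds the risk of a series estimator by $1+C/\log n$ times the oracle terms, plus approximation errors and a multiple of $\sigma^2/n$ involving a Hilbert–Schmidt norm. This is an upper bound for one estimator, and the factor $1+C/\log n$ hides terms of order $1/n$. Jirak, Meister and Rohde (2026) prove that (1) with normal errors is equivalent, in Le Cam's sense, to a white noise model. Such an equivalence does not by itself compare quadratic risks to order $1/n$.

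In this paper we find the difference. Theorem 1 sharpens the expansions of Martins-Filho and Yang. With a spline first stage and any fixed $d$, the additional bias terms are absent and the variance is identified up to $o_p(1/n)$ for a fixed smooth design. Theorem 2, the main result, assumes normal errors with known variance and smoothness of integer order $s\geq 2$. It compares the risk functions of *arbitrary* estimators in the additive and oracle models, in both directions. No linearity or continuity of the estimators is required. Corollary 1 then gives the difference between the minimax risks without computing either of them.

The proof of Theorem 2 uses two classical devices. One is to write an estimator of a normal mean as the observation plus a correction (Brown, 1971; Stein, 1981). The other is to average the risk over a diffuse prior, as in second order minimax theory (Bickel, 1981; Golubev and Härdle, 2000).

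Section 2 defines the estimators and Section 3 states the results. Section 4 verifies our dependence assumption for two classes of designs, and Section 5 concludes. All proofs are in the appendix.

## 2 Estimators under Study

We observe a random sample $\{(y_t,x_{t1},\dots,x_{td})\}_{t=1}^n$ from (1). The integers $d\ge2$ and $s\ge2$ are fixed, and the law of $X$ may depend on $n$. Biases, variances and risks are conditional on the array $\vec x$ of all regressors.

We identify the components by centering them in the sample. Thus $\vec m_j$ is the vector $(m_j(x_{1j}),\dots,m_j(x_{nj}))'$ minus its mean, and the same mean is subtracted when we estimate $m_j(x)$. We write $\vec y$ for the vector of responses minus its mean. All estimators are functions of centered responses and of $\vec x$, so $\alpha$ plays no further role.

For $m=(m_1,\dots,m_d)$, the MASE of an estimator $\hat m_1$ of the first component and of an estimator $\hat m$ of the sum are

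$$R_1(\hat m_1;m)=\frac1nE\big(\|\hat m_1-\vec m_1\|^2\,\big|\,\vec x\big),\qquad R(\hat m;m)=\frac1nE\Big(\big\|\hat m-\sum_j\vec m_j\big\|^2\,\Big|\,\vec x\Big).$$

### 2.1 Oracle Estimators

The $j$th oracle observes $\vec z_j=\vec y-\sum_{k\ne j}\vec m_k$. An oracle estimator is any measurable function $\delta_j$ of $\vec z_j$ and $\vec x$. Its MASE is

$$R_j^O(\delta_j;m_j)=n^{-1}E(\|\delta_j-\vec m_j\|^2\,|\,\vec x).$$

For example, let $\omega(x)\in\mathbb R^n$ contain the weights of local linear regression on the first regressor at $x$, with kernel $K$ and bandwidth $h$. The oracle local linear estimator is $m_1^O(x)=\omega(x)'\vec z_1$.

### 2.2 Two Stage Estimator

Let $\mathcal S_l$ be the space of splines of degree $s$ on $[0,1]$ with simple knots at the multiples of $2^{-l}$. Choose $L$ so that $N=2^L\in[n^{2/5},2n^{2/5})$. The first stage is the least squares fit of $\vec y$ by a sum of $d$ sample centered elements of $\mathcal S_L$, one for each regressor. Call the fitted vectors $\tilde m_1,\dots,\tilde m_d$. The second stage is

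$$m_1^{2S}(x)=\omega(x)'\Big(\vec y-\sum_{j\ge2}\tilde m_j\Big).$$

This is the second stage used by Martins-Filho and Yang. The first stage is of the type used by Horowitz and Mammen (2004) and Wang and Yang (2007).

## 3 Asymptotic Approximations

Let $f_j$ be the density of $X_j$, and let $H_j$ be the space of mean zero functions in $L^2(f_j)$. On $H=\bigoplus_jH_j$, with $\|g\|^2=\sum_j\|g_j\|^2$, define a symmetric operator $\mathcal G$ and a weaker norm by

$$\langle g,\mathcal Gg\rangle=E\Big(\sum_jg_j(X_j)\Big)^2,\qquad |g|_*^2=\sum_j\int_0^1\Big(\int_0^vg_jf_j\Big)^2dv.$$

The diagonal blocks of $\mathcal G$ are identities, and $0\preceq\mathcal G\preceq dI$. Its small eigenvalues measure concurvity (Donnell, Buja and Stuetzle, 1994). Below, $b>0$ is a fixed constant.

**Assumption 1** *The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.*

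**Assumption 2** *The marginal densities satisfy $b\le f_j\le1/b$ on $[0,1]$.*

**Assumption 3** *The operator $\mathcal G$ is invertible, and $\mathcal D=\mathcal G^{-1}-I$ satisfies $|\langle g,\mathcal Dg\rangle|\le\kappa|g|_*^2$ for all $g\in H$, where $1\le\kappa=\kappa_n=O(n^{1/(2s+1)})$.*

**Assumption 4** *The errors are $N(0,\sigma^2)$ and independent of the regressors, with $\sigma>0$ known. The parameter set is $F=F_1\times\dots\times F_d$, where each $F_j$ is a convex symmetric set of functions with $s$ weak derivatives and*

$$\{g:\max_{k\le s}\|g^{(k)}\|_\infty\le b\}\subset F_j\subset\{g:\max_{k\le s}\|g^{(k)}\|_{L^2}\le1/b\}.$$

By Proposition 1 below, Assumptions 2 and 3 hold with constant $\kappa$ for every fixed positive $C^2$ density on $[0,1]^d$. For $d=2$ this is the design condition of Martins-Filho and Yang. Assumption 4 covers Hölder and Sobolev balls.

Let $\mathcal A=\mathcal D_{11}$ be the first diagonal block of $\mathcal D$. By block inversion, $\mathcal A=(I-\mathcal T)^{-1}-I$, where $\langle g,\mathcal Tg\rangle$ is the squared norm of the projection of $g(X_1)$ on the additive functions of $X_2,\dots,X_d$. The eigenvalues of $\mathcal T$ are the squared canonical correlations $\rho_k^2$. With orthonormal eigenfunctions $e_k$, put

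$$\Lambda(x)=\sum_k\frac{\rho_k^2}{1-\rho_k^2}\,e_k(x)^2,\qquad \Lambda=\int\Lambda(x)f_1(x)dx=\sum_k\frac{\rho_k^2}{1-\rho_k^2}=\operatorname{tr}\mathcal A .$$

We show in the appendix that $\Lambda(x)$ is continuous and at most $\kappa$. Note that $\Lambda=0$ if and only if $X_1$ is independent of each other regressor.

### 3.1 Two Stage Estimator

**Theorem 1** *Suppose that Assumptions 1–3 hold and that $m_1,\dots,m_d$ are fixed and twice continuously differentiable. Then, uniformly in $x\in[0,1]$ and $n^{-1/4}\le h\le n^{-1/8}$,*

$$E(m_1^{2S}(x)|\vec x)=E(m_1^O(x)|\vec x)+O_p(\kappa^{1/2}n^{-4/5}), \tag{2}$$

$$V(m_1^{2S}(x)|\vec x)=V(m_1^O(x)|\vec x)+\frac{\sigma^2\Lambda(x)}n+o_p\Big(\frac\kappa n\Big), \tag{3}$$

$$R_1(m_1^{2S};m)=R_1^O(m_1^O;m_1)+\frac{\sigma^2\Lambda}n+o_p\Big(\frac\kappa n\Big). \tag{4}$$

*Proof* See appendix.

The excess in (4) does not depend on $h$. Within the stated range, the bandwidth that is best for the oracle is therefore also best for $m_1^{2S}$, up to $o_p(\kappa/n)$ in MASE.

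### 3.2 Arbitrary Estimators

Theorem 1 does not cover bandwidths that depend on the responses. It also leaves open whether another estimator could avoid the excess. To treat all estimators, put

$$u=\frac{\kappa}{n^{1/(2s+1)}\log n}\to0.$$

A bar on a risk denotes its supremum over a neighborhood of this size:

$$\bar R_1(\hat m_1;m)=\sup_{m'\in m+uF}R_1(\hat m_1;m'),\qquad \bar R_j^O(\delta_j;m_j)=\sup_{m_j'\in m_j+uF_j}R_j^O(\delta_j;m_j'),$$

and likewise for $\bar R$.

**Theorem 2** *Suppose that Assumptions 2–4 hold. There is a constant $C$ such that, with $\epsilon_n=C\kappa/(n\log n)$, the following statements hold for all $\vec x$ in a set whose probability tends to one.*

*a) For any oracle estimators $\delta_1,\dots,\delta_d$ there are estimators $\hat m_1$ and $\hat m$ such that, for all $m\in F$,*

$$R_1(\hat m_1;m)\le(1+u)\bar R_1^O(\delta_1;m_1)+\frac{\sigma^2\Lambda}n+\epsilon_n, \tag{5}$$

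$$R(\hat m;m)\le(1+u)\sum_j\bar R_j^O(\delta_j;m_j)+\epsilon_n. \tag{6}$$

*b) For any estimator $\hat m_1$ there is an oracle estimator $\delta_1$ such that, for all $m\in F$,*

$$R_1^O(\delta_1;m_1)\le(1+u)\bar R_1(\hat m_1;m)-\frac{\sigma^2\Lambda}n+\epsilon_n. \tag{7}$$

*For any estimator $\hat m$ there are oracle estimators $\delta_1,\dots,\delta_d$ such that, for all $m\in F$,*

$$\sum_jR_j^O(\delta_j;m_j)\le(1+u)\bar R(\hat m;m)+\epsilon_n. \tag{8}$$

*In b), the rule $\delta_j$ may depend on the components $m_k$, $k\ne j$, which the $j$th oracle knows.*

*Proof* See appendix.

For risks of the optimal order $n^{-2s/(2s+1)}$, the factor $1+u$ contributes only $O(\epsilon_n)$. For a linear smoother whose maximum risk over $F$ has that order, the bar also contributes only $O(\epsilon_n)$, because the bias is linear in $m$. The bar cannot be dropped in general, since a constant estimator has zero risk at one point and would violate (7).

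In a), each $\delta_j$ may be a local linear estimator with a cross validated or plug in bandwidth, or any adaptive procedure. The proof applies $\delta_j$ to a randomly perturbed first stage fit, shrinks the resulting correction at low frequencies, and averages over the perturbation.

That construction uses the law of $X$, but such knowledge is not needed for existence. One can instead minimize over estimators, to within $n^{-2}$, the supremum over $F$ of the left side of (5) or (6) minus the first term on the right. This problem involves only $\vec x$, $\sigma$, $F$, $u$ and the $\delta_j$.

### 3.3 Minimax Estimators

Let $R_1^*$, $R^*$ and $R_j^{O*}$ be the minimax values of $R_1$, $R$ and $R_j^O$. Each is the infimum over all estimators of the supremum over $F$ or $F_j$.

**Corollary 1** *Under Assumptions 2–4,*

$$R_1^*=R_1^{O*}+\frac{\sigma^2\Lambda}{n}+O_p\Big(\frac{\kappa}{n\log n}\Big),\qquad R^*=\sum_{j=1}^dR_j^{O*}+O_p\Big(\frac{\kappa}{n\log n}\Big).$$

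*Moreover, $R_1^*/R_1^{O*}\to1$ in probability if and only if $\Lambda=o(n^{1/(2s+1)})$.*

*Proof* See appendix.

To this order, dependence among the regressors is costly for a component and free for the sum. This is in line with the finding of Martins-Filho and Yang that the overall squared error of backfitting changes little with the correlation.

## 4 Regressor Dependence

**Proposition 1** *a) Let $X$ have a fixed density that is positive almost everywhere on $[0,1]^d$. Suppose that Assumption 2 holds and that all bivariate marginal densities are twice continuously differentiable on $[0,1]^2$. Then Assumption 3 holds with a constant $\kappa$.*

*b) Let $d=2$, let $X_1$ be uniform, and let $X_2$ be $X_1+\tau\xi$ reflected into $[0,1]$, where $\xi$ is an independent standard normal. Suppose that $\tau=\tau_n\to0$ and $\tau^{-2}=O(n^{1/(2s+1)})$. Then Assumptions 2 and 3 hold with $\kappa=2/\tau^2$. If $c$ is the correlation of $X_1$ and $X_2$, then $\Lambda\sim1/(6\tau^2)\sim1/(1-c)$.*

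*Proof* See appendix.

In case b), under Assumption 4, the excess minimax MASE of a component is $(1+o_p(1))\sigma^2/(n(1-c))$. Jiang, Fan and Fan (2010) studied similar highly correlated designs, and obtained a variance of order $1/(n\tau^2)$ for a particular estimator.

## 5 Conclusion

Under our assumptions the oracle property of additive regression has an exact second order correction. It equals $\sigma^2\Lambda/n$ for a component and zero for the sum. With normal errors it does not depend on the smoothing method or on the shape of the smoothness class. We have not treated designs that violate Assumption 3, nor the comparison of arbitrary estimators under nonnormal errors or unknown variance.

## 6 Appendix

**Notation.** Put $\ell=\log n$ and $W=n^{1/(2s+1)}\le n^{1/5}$, so that $u=\kappa/(W\ell)=O(1/\ell)$. Throughout, $n$ is large. Constants $C$ and terms $o(\cdot)$ do not depend on the estimators, on $x$ or $h$, or on $\vec x$ in the event $\mathcal E_n$ of Lemma 1. We always work on $\mathcal E_n$.

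We use two standard facts about splines (see DeVore and Lorentz, 1993, Chapter 5).

(S1) The $2^l+s$ B-spline coefficients of $g\in\mathcal S_l$ are linear in $g$ and bounded by $C2^{l/2}\|g\|_{L^2}$. Their largest absolute value is at least $\|g\|_\infty$. Also $\|g^{(k)}\|_\infty\le C2^{lk}\|g\|_\infty$ for $k\le s$.

(S2) There is a linear projection $J_l$ onto $\mathcal S_l$ such that, for $1\le k\le s$ and each knot interval $I$,
$$\sup_I|g-J_lg|\le C2^{-l(k-1/2)}\|g^{(k)}\|_{L^2(I^*)},$$
where $I^*$ is the union of $I$ and its $s$ neighbors on each side.

Let $\Pi_l$ be the orthogonal projection of $H$ onto $\bigoplus_j(\mathcal S_l\cap H_j)$. Put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$, so that $\operatorname{rank}\Delta_l\le C2^l$. Let $V=\bigoplus_jV_j$ be the range of $\Pi_L$, with $p=\dim V$ and $p_j=\dim V_j$. On $V$ define

$$G=\Pi_L\mathcal G\Pi_L,\qquad\Omega=G^{-1}=I+D,\qquad \Xi=\lambda\sum_{l=0}^L4^{-l}\Delta_l,\qquad B=M\Xi.$$

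Here $M=\ell^3$ and $\lambda=C_0\kappa\ell$, with $C_0$ chosen in Lemma 1. Both $\Xi$ and $B$ map each $V_j$ into itself.

Let $\mathbf X_j:V_j\to\mathbb R^n$ send $g$ to $n^{-1/2}$ times the centered vector of values $g(x_{tj})$. Put $\mathbf Xg=\sum_j\mathbf X_jg_j$ and $\hat G=\mathbf X'\mathbf X$. Finally, put $\eta=\ell(\kappa N/n)^{1/2}=o(u)$ and $\gamma=(1-\eta)^{-1/2}$.

Define the linear map $\theta(m)$ by $\theta_j(m)=\sqrt n\,\sigma^{-1}(J_Lm_j-\int J_Lm_j\,f_j)$, and let $\Theta=\theta(F)=\prod_j\Theta_j$. The elements of $\Theta$ have norm at most $C\sqrt n$, and

$$\Theta_j\supset\{g\in V_j:\max_{k\le s}\|g^{(k)}\|_\infty\le b\sqrt n/\sigma\}. \tag{9}$$

The risks $R_1$, $R$ and $R_j^O$ have the following *Gaussian counterparts*.

- Observe $y\sim N(\theta,\Omega)$ and estimate $\theta_1$ with loss $\|\cdot\|^2$. The risk is $r_1(\theta)$.
- Observe the same $y$ and estimate $\theta$ with loss $\langle\cdot,G\,\cdot\rangle$. The risk is $r(\theta)$.
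- Observe $z_j\sim N(\theta_j,I)$ in $V_j$ and estimate $\theta_j$ with loss $\|\cdot\|^2$. The risk is $r_j^O(\theta_j)$.

We use randomized estimators freely. By Jensen's inequality, averaging over the randomization does not increase any of these risks.

**Theorem 1.** *Proof* We first represent $\Lambda(x)$. Let $\Phi$ be the distribution function of $X_1$, and put $\varphi_x(v)=1\{x\le v\}-\Phi(v)$. For $g\in H_1$ let

$$(\mathcal Ig)(v)=\int_0^vgf_1=\int g(x)\varphi_x(v)f_1(x)dx.$$

By Assumption 3, $\mathcal A=\mathcal I'\mathcal K\mathcal I$ for an operator $0\preceq\mathcal K\preceq\kappa I$ on $L^2[0,1]$. Hence $\mathcal A$ has the continuous kernel $\langle\varphi_x,\mathcal K\varphi_{x'}\rangle$. Mercer's theorem gives $\Lambda(x)=\langle\varphi_x,\mathcal K\varphi_x\rangle\le\kappa$.

*The weights.* We have $\omega_t(x)=k(x_{t1})$, where

$$k(v)=\frac1{nh}\Big(a_0+a_1\frac{v-x}h\Big)K\Big(\frac{v-x}h\Big)$$

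and $(a_0,a_1)$ is the first row of the inverse of the $2\times2$ local moment matrix. By Lemma 1c) and integration by parts, that matrix is within $C\ell/(h\sqrt n)=o(1)$ of its expectation. The expectation dominates $b\int(1,v)'(1,v)K(v)dv$, where the integral is over $[0,1]$ or $[-1,0]$. So $a_0$ and $a_1$ are bounded.

Let $w$ have entries $\omega_t(x)-1/n$, and let $w_0$ be its orthogonal projection on the range of $\mathbf X_1$. Then $\sum_t|w_t|\le C$ and $\|w\|^2\le C/(nh)$. The function $k$ has Lipschitz constant $C/(nh^2)$. By (S2), $k-J_Lk$ is bounded by $C/(nh^2N)$ and is nonzero at no more than $Cnh$ sample points. Therefore

$$\|w-w_0\|^2\le C/(nh^3N^2)\le Cn^{-21/20}. \tag{10}$$

Put $g=\sqrt n\,\mathbf X_1'w\in V_1$. Then $\|g\|^2\le C/h$, and $\langle g,q\rangle=\sum_tw_tq(x_{t1})$ for every $q\in\mathcal S_L$. We claim that

$$\|\mathcal Ig-\varphi_x\|_{L^2}=o(1). \tag{11}$$

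Take $q\in H_1$ with $\|q'\|_{L^2}\le1$. Integration by parts gives $\langle\mathcal Ig-\varphi_x,q'\rangle=q(x)-\langle g,q\rangle$. Approximating $q$ by $J_Lq$ shows that

$$\Big|\langle g,q\rangle-\sum_tw_tq(x_{t1})\Big|\le C(h^{-1/2}N^{-1}+N^{-1/2}).$$

Also $|\sum_t\omega_t(x)q(x_{t1})-q(x)|\le C\sqrt h$, and $|n^{-1}\sum_tq(x_{t1})|\le\ell/\sqrt n$ by Lemma 1c). This proves (11).

*The variance.* Let $P_1$ and $P_2$ be the matrices that map the responses to $\tilde m_1$ and to $\sum_{j\ge2}\tilde m_j$. Then $P_1+P_2$ is the orthogonal projection on the range of $\mathbf X$. Moreover $P_2w_0=0$ and $\|P_2\|^2\le C\|\hat G^{-1}\|\le C\kappa$. Since $P_1'w_0=w_0-P_2'w_0$ and $w_0'P_2'w_0=0$,

$$n\|P_2'w_0\|^2=n\|P_1'w_0\|^2-n\|w_0\|^2=\big\langle g,[(\hat G^{-1})_{11}-\hat G_{11}^{-1}]g\big\rangle.$$

By Lemma 1c) this equals $\langle g,Dg\rangle+O(\eta)(h^{-1}+\kappa)$, and the error is $o(\kappa)$. By Lemma 1a) and (11), $\langle g,Dg\rangle=\Lambda(x)+o(\kappa)$. Together with (10), this gives

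$$\|P_2'w\|^2=\Lambda(x)/n+o(\kappa/n),\qquad w'P_2w=(P_2'w)'(w-w_0)=o(\kappa/n).$$

The two variances in (3) are $\sigma^2\|w-P_2'w\|^2$ and $\sigma^2\|w\|^2$, so (3) follows.

*The bias and the MASE.* By (S2), $\vec m_j$ differs from an element of the range of $\mathbf X_j$ by a vector $\nu_j$ with entries $O(N^{-2})$. The difference of the expectations in (2) is

$$w'\sum_{j\ge2}\nu_j-(P_2'w)'\sum_{j\ge1}\nu_j=O(\kappa^{1/2}N^{-2}).$$

This proves (2). The oracle bias is $O(h^2)=O(n^{-1/4})$, so the squared biases differ by $o(\kappa/n)$. Finally, $n^{-1}\sum_t\Lambda(x_{t1})=\Lambda+O_p(\kappa n^{-1/2})$, which gives (4). ∎

**Theorem 2.** *Proof* We measure regression risks in units of $\sigma^2/n$, so that $\epsilon_n$ becomes a multiple of $\kappa/\ell$.

a) By Lemma 4b), each $\delta_j$ yields an estimator in the Gaussian counterpart with

$$r_j^O(\theta_j(m))\le(1+o(u))R_j^O(\delta_j;m_j/\gamma)+O(1/\ell),\qquad m\in2F.$$

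Project this estimator on the ball of radius $n$ in the loss norm. This does not increase its risk on $2\Theta_j$. Lemmas 2a) and 5 then give an estimator such that, for $\theta\in\Theta$,

$$r_1(\theta)\le(1+o(u))\sup_{\theta_1'\in\theta_1+o(u)\Theta_1}r_1^O(\theta_1')+\operatorname{tr}D_{11}+O(\kappa/\ell).$$

They give the same bound for $r(\theta)$, with the suprema summed over $j$ and without the trace.

Now return to the regression by Lemma 4a), which evaluates these risks at $\theta(m)/\gamma$. The original oracle risks are then evaluated on $m_j/\gamma^2+o(u)F_j$. This set lies in $m_j+uF_j$, because $\gamma=1+o(u)$ and $F_j$ is convex and symmetric. The product of the three factors $1+o(u)$ is at most $1+u$. By Lemma 1a), $(1+o(u))\operatorname{tr}D_{11}=\Lambda+O(\kappa/\ell)$. This proves (5) and (6).

b) Starting from $\hat m_1$ or $\hat m$, apply Lemma 4b), the projection on the ball, and Lemmas 2b) and 5. This gives Gaussian oracle rules that depend on $(\theta_k)_{k\neq j}$ and satisfy, respectively,

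$$r_1^O(\theta_1)\le(1+o(u))\sup_{\theta'\in\theta+o(u)\Theta}r_1(\theta')-\operatorname{tr}D_{11}+O(\kappa/\ell),$$

$$\sum_jr_j^O(\theta_j)\le(1+o(u))\sup_{\theta'\in\theta+o(u)\Theta}r(\theta')+O(\kappa/\ell).$$

The $j$th regression oracle takes the rule that belongs to $(\theta_k(m)/\gamma)_{k\ne j}$ and converts it by Lemma 4a). All the Gaussian oracle risks are then evaluated at the common point $\theta(m)/\gamma$. Inequalities (7) and (8) follow as in a). ∎

**Corollary 1.** *Proof* We first show that $R_j^{O*}\asymp W/n$. Least squares on $\mathcal S_l$ with $2^l\asymp W$ has average variance $O(W/n)$. Its average squared bias is $O(W^{-2s})=O(W/n)$ by (S2) and Lemma 1c).

For the lower bound, $F_j$ contains all signed sums of a number of order $W$ of disjoint smooth bumps, each of width of order $1/W$ and height a small multiple of $W^{-s}$. Before centering, their sample vectors are orthogonal and have norms of order one. The Bayes risk for independent uniform signs is thus of order $W/n$. Centering lowers it by at most $\sigma^2/n$, the risk of estimating the mean by the sample mean.

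Next, enlarging $F$ to $(1+u)F$ multiplies a minimax risk by at most $(1+u)^2$. To see this, divide the data by $1+u$, add noise to restore the variance, apply an estimator for $F$, and multiply by $1+u$.

We have $m+uF\subset(1+u)F$ and $uW/n=\kappa/(n\ell)$. Applying (5) and (6) to nearly minimax oracle estimators for $(1+u)F_j$ therefore gives both upper bounds. In particular $R_1^*$ and $R^*$ are $O(W/n)$. In the same way, (7) with $m_2=\dots=m_d=0$ gives the lower bound for $R_1^*$.

For $R^*$ we use the minimax theorem (Wald, 1950). For a normal mean in a bounded set under quadratic loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors. Choose such priors $\pi_j$ on $F_j$ with Bayes risk at least $R_j^{O*}-n^{-2}$, and integrate (8) over their product. Given the other components, the $j$th term integrates to at least the Bayes risk of $\pi_j$. This gives the lower bound for $R^*$.

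The last assertion follows from $R_1^{O*}\asymp W/n$ and $\kappa/\ell=o(W)$. ∎

**Proposition 1.** *Proof* a) Write $\mathcal G=I+\mathcal C$. The off-diagonal blocks of $\mathcal C$ have the $C^2$ kernels $f_{jk}/(f_jf_k)$, where $f_{jk}$ is the density of $(X_j,X_k)$. So $\mathcal C$ is compact. If $\sum_jg_j(X_j)=0$ almost surely, positivity of the joint density forces each $g_j$ to be constant, and hence zero. Thus $\mathcal G$ is invertible.

Integration by parts in one variable gives $\|\mathcal Cg\|\le C|g|_*$. Integration by parts in both variables gives $|\langle g,\mathcal Cg\rangle|\le C|g|_*^2$. The claim follows from $\mathcal D=-\mathcal C+\mathcal C\mathcal G^{-1}\mathcal C$.

b) The functions $e_k(x)=\sqrt2\cos(\pi kx)$, $k\geq1$, are even and 2-periodic. Hence $E(e_k(X_2)|X_1)=\rho_ke_k(X_1)$ with $\rho_k=\exp(-\pi^2k^2\tau^2/2)$. It follows that $X_2$ is uniform and that $\mathcal G$ splits into $2\times2$ blocks with eigenvalues $1\pm\rho_k$.

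The $k$th block of $\mathcal D$ has norm $\rho_k/(1-\rho_k)\le2/(\pi k\tau)^2$. The $e_k$ are also orthogonal for $|\cdot|_*$, with $|e_k|_*=1/(\pi k)$. So we may take $\kappa=2/\tau^2$. By dominated convergence,

$$\tau^2\Lambda=\sum_k\frac{\tau^2}{e^{\pi^2k^2\tau^2}-1}\to\frac16,\qquad\frac{1-c}{\tau^2}=\frac{6E(X_1-X_2)^2}{\tau^2}\to6.\qquad∎$$

**Lemma 1** *Suppose that Assumptions 2 and 3 hold.*

*a) For $g\in V$, $|\langle g,(D-\mathcal D)g\rangle|\le C\kappa^2N^{-2}|g|_*^2$. Moreover $\operatorname{tr}D_{11}=\Lambda+O(\kappa/N)$.*

*b) If $C_0$ is large enough, then $-\Xi\preceq D\preceq\Xi$ and $G\preceq I+\Xi$.*

*c) The following event $\mathcal E_n$ has probability tending to one: each marginal empirical distribution function is uniformly within $\ell/\sqrt n$ of the true one, and $(1-\eta)G\preceq\hat G\preceq(1+\eta)G$. On $\mathcal E_n$, every interval in $[0,1]$ of length $a\ge1/N$ contains between $na/C$ and $Cna$ values of each regressor.*

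*Proof* a) For $g\in H_j$, integration by parts shows that $|g|_*=\sup\{\langle g,q\rangle:\|q'\|_{L^2}\le1\}$. Subtracting $J_lq$ from $q$ and using (S2), we obtain

$$|g|_*\le C2^{-l}\|g\|\quad\text{whenever }\Pi_lg=0. \tag{12}$$

Let $\Pi^\perp=I-\Pi_L$. Block inversion gives

$$D=\Pi_L\mathcal D\Pi_L-\Pi_L\mathcal D\Pi^\perp(\Pi^\perp\mathcal G^{-1}\Pi^\perp)^{-1}\Pi^\perp\mathcal D\Pi_L,$$

and the middle inverse has norm at most $d$. By polarization, $|\langle g,\mathcal Dg'\rangle|\le\kappa|g|_*|g'|_*$. So (12) gives $\|\Pi^\perp\mathcal Dg\|\le C\kappa|g|_*/N$, which proves the first claim.

By (12), the sum of $|e|_*^2$ over an orthonormal basis of the range of $\Delta_l$ is at most $C2^{-l}$. Summing over $l\le L$ and over $l>L$ gives $|\operatorname{tr}D_{11}-\Lambda|\le C(\kappa^2/N^2+\kappa/N)$. Since $\kappa=o(N)$, the second claim follows.

b) By a), $|\langle g,Dg\rangle|\le2\kappa|g|_*^2$. By (12) and the Cauchy–Schwarz inequality, $|g|_*^2\le C\ell\sum_{l\le L}4^{-l}\|\Delta_lg\|^2$ on $V$. Choose $C_0$ so that $\pm D\preceq2^{-d}\Xi$. Then $G\succeq2I-\Omega\succeq I-2^{-d}\Xi$.

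The last bound also holds for each of the $2^d$ conjugates of $G$ under sign changes of the blocks $V_j$. These conjugates sum to $2^dI$, and one of them is $G$. Hence $G\preceq I+\Xi$.

c) The statement on distribution functions follows from the Dvoretzky–Kiefer–Wolfowitz inequality. It implies the counts because $\ell/\sqrt n=o(1/N)$.

Define $v_t\in V$ by $\langle v_t,G^{1/2}g\rangle=\sum_jg_j(x_{tj})$. These vectors are independent, with mean zero and covariance $I$. By (S1) and $\|\Omega\|\le C\kappa$, we have $\|v_t\|^2\le CN\kappa$. The matrix Chernoff inequality (Tropp, 2012) gives

$$P\Big(\Big\|\frac1n\sum_tv_tv_t'-I\Big\|>\frac\eta2\Big)\le2p\exp\Big(-\frac{n\eta^2}{CN\kappa}\Big)\to0.$$

Sample centering subtracts $\bar v\bar v'$, and $E\|\bar v\|^2=p/n=o(\eta)$. ∎

The next lemma is the central step. Its inequalities hold at every $\theta\in V$.

**Lemma 2** *Let $\zeta\sim N(0,B)$, and let the given estimators be bounded. There is a number $\Delta\le C\kappa/\ell$ with the following properties.*

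*a) Given estimators with risks $r_j^O$, there is an estimator $\hat\theta$ with*

$$r_1(\theta)\le Er_1^O(\theta_1+\zeta_1)+\operatorname{tr}D_{11}+\Delta,\qquad r(\theta)\le\sum_jEr_j^O(\theta_j+\zeta_j)+\Delta.$$

*b) Given an estimator with risk $r_1$, respectively $r$, there are estimators based on $z_j$ and $(\theta_k)_{k\ne j}$ with*

$$r_1^O(\theta_1)\le Er_1(\theta+\zeta)-\operatorname{tr}D_{11}+\Delta,\qquad\text{respectively}\qquad\sum_jr_j^O(\theta_j)\le Er(\theta+\zeta)+\Delta.$$

*Proof* Put $T=(I+\Xi)^{-1}$ and $U=I-T$. Using Lemma 1b), we have

$$U\preceq\Xi,\quad U\preceq I-T^2,\quad U^{-1}=I+\Xi^{-1},\quad D\Xi^{-1}D\preceq\Xi,\quad T\preceq G\preceq T^{-1}.$$

Put $\Sigma=(I/d+B)^{-1}$ and $\Delta=4\operatorname{tr}(\Xi\Sigma)+2\operatorname{tr}(D\Sigma D)$. The first trace satisfies

$$\operatorname{tr}(\Xi\Sigma)\le C\sum_l2^l\min(\lambda4^{-l},1/M)\le C(\lambda/M)^{1/2}.$$

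For the second, write $D=\Xi^{1/2}A\,\Xi^{1/2}$ with $\|A\|\le1$. Since $\Xi^{1/2}\Sigma\,\Xi^{1/2}\preceq I/M$, we get $\operatorname{tr}(D\Sigma D)\le\operatorname{tr}\Xi/M\le C\lambda/M$. Hence $\Delta\le C\kappa/\ell$.

We shall use the inequality $2\langle v,\psi\rangle-\langle\psi,Z\psi\rangle\le\langle v,Z^{-1}v\rangle$ for $Z\succ0$. Let $S$ be a centered random vector with covariance at most $\Sigma$, and let $v$ be either $TDS-US$ or $-DS-US$. Taking $Z=U$, we obtain for every square integrable random $\psi$

$$E\big[2\langle v,\psi\rangle-\langle\psi,(I-T^2)\psi\rangle\big]\le2E\langle S,US\rangle+2E\langle DS,(I+\Xi^{-1})DS\rangle\le\Delta. \tag{13}$$

a) Write $y=\theta+e$. Since $\Omega\preceq I+B$, we can add independent noise to $y$ and obtain $y'\sim N(\theta,I+B)$. With the given estimators $\delta_j$, define

$$\psi_j=\delta_j(y_j')-y_j',\qquad\hat\theta=y+T\psi.$$

Let $S=(I+B)^{-1}(y'-\theta)$. Its covariance is at most $\Sigma$, and $E(e|y')=\Omega S$.

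The block $y_j'$ has the law of $\theta_j+\zeta_j+\xi_j$, where $\xi_j\sim N(0,I)$ is independent of $\zeta_j$. In that representation $E(\xi_j|y_j')=S_j$, and so

$$Er_j^O(\theta_j+\zeta_j)=p_j+2E\langle S_j,\psi_j\rangle+E\|\psi_j\|^2. \tag{14}$$

Regarding $\psi_1$ as an element of $V$, the risks of $\hat\theta$ are

$$r_1(\theta)=p_1+\operatorname{tr}D_{11}+2E\langle\Omega S,T\psi_1\rangle+E\|T\psi_1\|^2,$$

$$r(\theta)=p+2E\langle S,T\psi\rangle+E\langle T\psi,GT\psi\rangle.$$

Subtract (14) with $j=1$ from the first identity, and apply (13) with $v=T\Omega S-S=TDS-US$. This gives the first claim.

Subtract the sum of (14) over $j$ from the second identity, and use $TGT\preceq T$. The difference is at most

$$E[-2\langle US,\psi\rangle-\langle\psi,U\psi\rangle]\le E\langle S,US\rangle\le\Delta.$$

b) Let $e\sim N(0,\Omega)$ be independent of $\zeta$. Put $y'=\theta+\zeta+e$, $\xi=Ge$ and $z_j=\theta_j+\xi_j$. Then $\xi_j\sim N(0,I)$ because $G_{jj}=I$. Since $\operatorname{Cov}(e,\xi)=I$, the vector $e-\xi_j$ is independent of $\xi_j$. Now

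$$y'=z_j+\sum_{k\ne j}\theta_k+(e-\xi_j)+\zeta.$$

So the $j$th oracle can simulate $y'$ with the correct joint law with $z_j$.

Let $S=(\Omega+B)^{-1}(y'-\theta)$. Its covariance is at most $\Sigma$, because $\Omega\succeq I/d$. Also $E(e|y')=\Omega S$ and $E(\xi|y')=S$.

Given an estimator $\hat\theta_1$, put $\psi_1=\hat\theta_1(y')-y_1'$. Given an estimator $\hat\theta$, put $\psi=\hat\theta(y')-y'$. In either case take $\delta_j=z_j+T\psi_j$. Then

$$r_j^O(\theta_j)=p_j+2E\langle S,T\psi_j\rangle+E\|T\psi_j\|^2.$$

The given estimators satisfy, respectively,

$$Er_1(\theta+\zeta)=p_1+\operatorname{tr}D_{11}+2E\langle\Omega S,\psi_1\rangle+E\|\psi_1\|^2,$$

$$Er(\theta+\zeta)=p+2E\langle S,\psi\rangle+E\langle\psi,G\psi\rangle.$$

The first claim follows from (13) with $v=TS-\Omega S=-DS-US$. For the second, $G\succeq T$ gives

$$\sum_jr_j^O(\theta_j)-Er(\theta+\zeta)\le E[-2\langle US,\psi\rangle-\langle\psi,TU\psi\rangle]\le E\langle S,UT^{-1}S\rangle=E\langle S,\Xi S\rangle\le\Delta.\qquad∎$$

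**Lemma 3** *Let $\mu_i=N(a_i,\Sigma_i)$ for $i=0,1$. Suppose that $\|\Sigma_0^{-1/2}(a_1-a_0)\|\le\beta$ and $\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_{HS}\le\beta$, where $0<\beta\le\ell^{-2}$. If $0\le\phi\le Cn^2$, then*

$$\int\phi\,d\mu_1\le(1+C\beta\ell^2)\int\phi\,d\mu_0+O(1/n).$$

*Proof* After an affine change of variables, $\mu_0=N(0,I)$ and $\mu_1=\bigotimes_iN(b_i,1+\beta_i)$, with $\sum b_i^2\le\beta^2$ and $\sum\beta_i^2\le\beta^2$. Under $\mu_1$ the log likelihood ratio is

$$Z=\sum_i\Big[\tfrac12\big(\beta_i\xi_i^2-\log(1+\beta_i)\big)+b_i(1+\beta_i)^{1/2}\xi_i+\tfrac12b_i^2\Big],$$

where the $\xi_i$ are independent standard normal. For $q=1/(4\beta)\ge1$ we have $|q\beta_i|\le1/4$, and normal integration gives

$$Ee^{qZ}\le\exp\Big(Cq^2\sum_i(\beta_i^2+b_i^2)\Big)\le C.$$

Hence $\mu_1(Z>4\beta\ell^2)\le Ce^{-\ell^2}$. On the complement of this event the likelihood ratio is at most $1+C\beta\ell^2$. ∎

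**Lemma 4** *Consider any one of the regression problems, with risk $\mathsf R$ in units of $\sigma^2/n$, and its Gaussian counterpart, with risk $\mathsf r$.*

*a) Each Gaussian estimator yields a regression estimator with $\mathsf R(m)\le(1+o(u))\,\mathsf r(\theta(m)/\gamma)+O(1/\ell)$ for all $m\in2F$.*

*b) Each regression estimator yields a Gaussian estimator with $\mathsf r(\theta(m))\le(1+o(u))\,\mathsf R(m/\gamma)+O(1/\ell)$ for all $m\in2F$.*

*Proof* Divide the responses by $\sigma$. By (S2) and Lemma 1c), uniformly over $2F$,

$$\|\vec m_j/\sigma-\mathbf X_j\theta_j(m)\|\le C\sqrt nN^{-s}\le Cn^{-3/10}.$$

Define the *spline problem* by replacing each $\vec m_j/\sigma$ with $\mathbf X_j\theta_j(m)$, both in the mean of the data and in the target. The mean and the target then move by at most $\beta=Cn^{-3/10}$, and $\beta\ell^2=o(u)$.

We may project any estimator on the ball of radius $n$, which contains all targets. Lemma 3 and the inequality $(a+\beta)^2\le(1+\beta)a^2+2\beta$ then apply. They show that the risk in either problem is at most $1+o(u)$ times the risk in the other, plus $O(\beta)$.

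In the spline problem we may project estimators on the range of $\mathbf X$, or of $\mathbf X_j$ for a component, and condition on the sufficient least squares statistic. In the additive model this statistic has law $N(\theta,\hat G^{-1})$, and the loss matrix is $\hat G_{11}$ or $\hat G$. For the $j$th oracle it has law $N(\theta_j,\hat G_{jj}^{-1})$, and the loss matrix is $\hat G_{jj}$.

By Lemma 1c), each of these matrices is within a factor $\gamma^{\pm2}$ of its Gaussian counterpart. To pass in either direction, divide the observation by $\gamma$, add noise to obtain the other covariance, apply the given estimator, and multiply by $\gamma$. The new risk at $\theta$ is at most $\gamma^4=1+o(u)$ times the given risk at $\theta/\gamma$. ∎

**Lemma 5** *In any Gaussian counterpart, let $\mathsf r$ be the risk of an estimator bounded by $n$ in the loss norm, and let $\zeta\sim N(0,B)$. Then for $\theta\in\Theta$,*

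$$E\mathsf r(\theta+\zeta)\le(1+o(u))\sup_{\theta'\in\theta+o(u)\Theta}\mathsf r(\theta')+O(\kappa/\ell).$$

*For an oracle problem, all objects are restricted to $V_j$.*

*Proof* Choose $k$ with $N_0=2^k\in[W^{3/4},2W^{3/4})$. Split $\zeta$ into the independent parts $\zeta^0=\Pi_k\zeta$ and $\zeta^1=\zeta-\zeta^0$. We shall absorb $\zeta^0$ in the parameter and $\zeta^1$ in the noise.

By (S1), each B-spline coefficient of $\Delta_l\zeta_j$ is centered normal with standard deviation at most $C(M\lambda)^{1/2}2^{-l/2}$. Outside an event of probability $CN_0e^{-\ell^2/2}$, all these coefficients with $l\le k$ are at most $\ell$ times that bound. Then

$$\max_{i\le s}\|(\zeta_j^0)^{(i)}\|_\infty\le C\ell(M\lambda)^{1/2}N_0^{s-1/2}.$$

By (9) and $\sqrt n=W^{s+1/2}$, this implies $\zeta^0\in v\Theta$, where

$$v=C\ell^3\kappa^{1/2}W^{-1-(2s-1)/8}=o(u).$$

The loss is at most $C(n^2+\|\zeta\|^2)$. By the Cauchy–Schwarz inequality, the exceptional event therefore contributes $O(1/n)$.

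Now fix $\theta'=\theta+\zeta^0\in\theta+v\Theta$. Let $B_1$ be the covariance of $\zeta^1$, and put $\beta=d\|B_1\|_{HS}$. Then

$$\operatorname{tr}B_1\le CM\lambda/N_0=O(\kappa/\ell),\qquad\beta\le CM\lambda N_0^{-3/2}\le C\ell^4\kappa W^{-9/8},$$

so $\beta\ell^2=o(u)$.

Write $\delta$ for the estimator, $Q\preceq dI$ for the loss matrix, and $e$ for the noise, whose covariance $\Omega_0$ is at least $I/d$. Put $a=E\|\delta(\theta'+\zeta^1+e)-\theta'\|_Q^2$. Lemma 3 gives

$$a\le(1+o(u))\mathsf r(\theta')+O(1/n).$$

Moreover,

$$E\mathsf r(\theta'+\zeta^1)=a-2E\big\langle\delta-\theta',\,Q\,E(\zeta^1|\zeta^1+e)\big\rangle+\operatorname{tr}(QB_1).$$

The conditional expectation has covariance $B_1(\Omega_0+B_1)^{-1}B_1$, whose trace is at most $\beta^2$. So the middle term is at most $C\beta\sqrt a\le C\beta(1+a)$ in absolute value. Combining these bounds and averaging over $\zeta^0$ proves the lemma. ∎

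## References

1. Bickel, P.J., 1981, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Annals of Statistics, 9, 1301-1309.
2. Brown, L.D., 1971, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Annals of Mathematical Statistics, 42, 855-903.
3. DeVore, R.A. and G.G. Lorentz, 1993, Constructive approximation, Springer: Berlin.
4. Donnell, D.J., A. Buja and W. Stuetzle, 1994, Analysis of additive dependencies and concurvities using smallest additive principal components, Annals of Statistics, 22, 1635-1668.
5. Golubev, G. and W. Härdle, 2000, Second order minimax estimation in partial linear models, Mathematical Methods of Statistics, 9, 160-175.
6. Gregory, K., E. Mammen and M. Wahl, 2021, Statistical inference in sparse high-dimensional additive models, Annals of Statistics, 49, 1514-1536.
7. Horowitz, J., J. Klemelä and E. Mammen, 2006, Optimal estimation in additive regression models, Bernoulli, 12, 271-298.
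8. Horowitz, J. and E. Mammen, 2004, Nonparametric estimation of an additive model with a link function, Annals of Statistics, 32, 2412-2443.
9. Jiang, J., Y. Fan and J. Fan, 2010, Estimation in additive models with highly or nonhighly correlated covariates, Annals of Statistics, 38, 1403-1432.
10. Jirak, M., A. Meister and A. Rohde, 2026, Asymptotic equivalence for nonparametric additive regression, arXiv:2602.10274.
11. Kim, W., O. Linton and N. Hengartner, 1999, A computationally efficient oracle estimator for additive nonparametric regression with bootstrap confidence intervals, Journal of Computational and Graphical Statistics, 8, 278-297.
12. Linton, O., 1997, Efficient estimation of additive nonparametric regression models, Biometrika, 84, 469-474.
13. Mammen, E., O. Linton and J. Nielsen, 1999, The existence and asymptotic properties of a backfitting projection algorithm under weak conditions, Annals of Statistics, 27, 1443-1490.
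14. Mammen, E. and B.U. Park, 2005, Bandwidth selection for smooth backfitting in additive models, Annals of Statistics, 33, 1260-1294.
15. Martins-Filho, C. and K. Yang, 2004, Finite sample performance of backfitting, marginal integration and two stage estimators under common bandwidth selection criterion, working paper, Oregon State University.
16. Stein, C., 1981, Estimation of the mean of a multivariate normal distribution, Annals of Statistics, 9, 1135-1151.
17. Stone, C., 1985, Additive regression and other nonparametric models, Annals of Statistics, 13, 689-705.
18. Tropp, J.A., 2012, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics, 12, 389-434.
19. Wahl, M., 2014, A theory of nonparametric regression in the presence of complex nuisance components, arXiv:1403.1088.
20. Wald, A., 1950, Statistical decision functions, Wiley: New York.
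21. Wang, L. and L. Yang, 2007, Spline-backfitted kernel smoothing of nonlinear additive autoregression model, Annals of Statistics, 35, 2474-2503.
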